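# Target Mirror Descent: An Elementary Convergence Proof in the Dual Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—Target Mirror Descent (TMD), introduced by Chen, Kizilkale, and Arcak, corrects the mirror descent flow so that it approaches the solution set of a variational inequality. In this paper, we give a simpler proof of their convergence theorem. Once the variationally stable point is moved to the origin, the conjugate $h^*$ is itself a Lyapunov function, and its decrease takes two lines. The rest follows from the Fenchel–Young inequality and the mean value theorem. The proof uses no Bregman divergence, no derivative of $h$ or of the primal state, no continuity of the target map, and neither Barbalat's lemma nor an invariance principle. It covers unbounded domains, boundary solutions, and merely strictly convex $h$. In particular, it covers the Euclidean projection, for which the original Lyapunov function can increase. We state the continuity that the theorem tacitly requires and show that it cannot simply be omitted.**

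## I. Introduction

A variational inequality (VI) asks for a point of a convex set at which a vector field admits no feasible descent direction. Minimizers, saddle points, and Nash equilibria can all be described in this way. Since the field may rotate, following it need not lead to a solution, even when it is monotone. Methods such as the extragradient algorithm [1] therefore correct the direction of motion.

Chen, Kizilkale, and Arcak [2] gather many such corrections into one system, *Target Mirror Descent* (TMD). Their main result [2, Theorem 1] is that TMD asymptotically approaches the solution set. Their proof, the only one we know, differentiates a Bregman divergence along the primal trajectory, applies Barbalat's lemma, and then identifies the fixed points of the target map. The first step uses the Hessian of $h$ and an identity that can fail when a constraint is active. The second needs boundedness and uniform continuity properties that are not verified in [2].

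Our proof works with the dual state, and its ingredients have precedents. The dissipation bound is that of [2], applied to a different function. That function goes back to Nemirovski and Yudin [3] and is the Fenchel coupling of [4]. The closest use of it is by Mertikopoulos and Staudigl [5, Section 3], who treat uncorrected mirror descent on a compact set with strongly convex $h$. The target map is a warped resolvent [6], [7], and inequality (4) below is its half-space property; see [6, Proposition 3.10(vi)] for the monotone case. Averaging over short time windows also underlies proofs of Barbalat's lemma [8], and comparison at a midpoint is a known device for Bregman functions [9].

This paper makes three contributions:

- We give a short and complete proof of [2, Theorem 1] that needs no auxiliary lemma.
- We compare it with the original argument through two examples. In one, the Bregman divergence increases along TMD. In the other, the conclusion fails for discontinuous data.
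- We show that the same proof gives convergence of the geometric ensembles of [2], without infimal convolution.

Section II fixes the setting. Section III proves the theorem and makes the comparison. Section IV treats ensembles.

*Notation:* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $I$ for the identity map, and $\mathcal N_{\mathcal X}(y)=\{v:\langle v,u-y\rangle\le0,\ \forall u\in\mathcal X\}$ for the normal cone.

## II. Preliminaries

### A. Mirror Descent

As in [2], the set $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $h:\mathcal X\to\mathbb R$ is strictly convex. The conjugate $h^*(z)=\sup_{u\in\mathcal X}\{\langle z,u\rangle-h(u)\}$ has a gradient $\nabla h^*:\mathbb R^n\to\mathcal X$, called the *mirror map*. Where [2] takes $h$ to be differentiable, we only take it to be continuous on $\mathcal X$.

We need a single fact from convex analysis, the Fenchel–Young inequality with its equality case [10, Theorems 23.5 and 25.1]. For all $z\in\mathbb R^n$ and $u\in\mathcal X$,

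$$
h^*(z)\ge\langle z,u\rangle-h(u),\quad\text{with equality if } u=\nabla h^*(z). \tag{1}
$$

### B. Variational Inequalities

**Definition 1** (Solution Set). For $F:\mathcal X\to\mathbb R^n$, the set $\operatorname{SOL}(\mathcal X,F)$ consists of the points $q\in\mathcal X$ with $\langle F(q),u-q\rangle\ge0$ for all $u\in\mathcal X$.

**Definition 2** (Strong Monotonicity). For $\sigma>0$, we call $F$ *$\sigma$-strongly monotone* when $\langle F(u)-F(v),u-v\rangle\ge\sigma\|u-v\|^2$ for all $u,v\in\mathcal X$.

**Definition 3** (Variational Stability). We call $\bar x\in\mathcal X$ *variationally stable* (VS) w.r.t. $F$ when $\langle F(u),u-\bar x\rangle\ge0$ for all $u\in\mathcal X$.

Ref. [2] allows any norm in Definition 2. Since norms on $\mathbb R^n$ are equivalent, this only changes the value of $\sigma$.

## III. Target Mirror Descent: A Dual-Space Analysis

We recall the dynamics in Section III-A, prove convergence in Section III-B, and compare the two proofs in Section III-C.

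### A. Target Mirror Descent (TMD) dynamics

To solve the VI for $F$ on $\mathcal X$, Ref. [2] runs

$$
\dot z(t)=\alpha\big(S(T(x(t)))-S(x(t))\big)-\beta\,\Phi(x(t)),\qquad x(t)=\nabla h^*(z(t)), \tag{2}
$$

with $\alpha>0$ and $\beta\ge0$. The maps $S,\Phi:\mathcal X\to\mathbb R^n$ and the target map $T:\mathcal X\to\mathcal X$ obey four conditions:

- **[C1]** $S$ is $\sigma$-strongly monotone.
- **[C2]** Some $\bar x\in\mathcal X$ is VS w.r.t. $\Phi$.
- **[C3]** $\operatorname{SOL}(\mathcal X,\Phi)\subseteq\operatorname{SOL}(\mathcal X,F)$.
- **[C4]** $T=(S+\Phi+\mathcal N_{\mathcal X})^{-1}\circ S$ on $\mathcal X$.

Written out, C4 says that $y=T(x)$ satisfies

$$
\langle S(y)-S(x)+\Phi(y),\,u-y\rangle\ge0,\quad\forall u\in\mathcal X. \tag{3}
$$

A *trajectory* is a differentiable $z:[0,\infty)\to\mathbb R^n$ satisfying (2). We also record the regularity that is left implicit in [2].

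**Assumption 1.** $S$ and $\Phi$ are continuous.

Ref. [2] restricts attention to VIs with continuous fields, and it obtains C4 from an existence theorem for continuous maps [11, Corollary 3.2]. Example 2 below shows that the theorem is false if no regularity is imposed.

### B. Convergence analysis for TMD

**Theorem 1** ([2, Theorem 1]). *Under C1, C2, C4, and Assumption 1, every trajectory of (2) satisfies*
$$\operatorname{dist}\big(x(t),\operatorname{SOL}(\mathcal X,\Phi)\big)\to0\quad\text{as } t\to\infty.$$
*Under C3, it therefore also approaches $\operatorname{SOL}(\mathcal X,F)$.*

*Proof.* Translate $x$ and subtract constants from $h$ and $S$ so that $\bar x=0$, $h(0)=0$, and $S(0)=0$. This leaves $z(t)$ unchanged. Put $y(t)=T(x(t))$ and $V(t)=h^*(z(t))$. By (1) with $u=0$, we have $V\ge0$.

*Step 1: $V$ is nonincreasing.* Taking $u=0$ in (3) and using C2 gives

$$
\langle S(y)-S(x),y\rangle\le-\langle\Phi(y),y\rangle\le0. \tag{4}
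$$

Hence, by C2, (4), and C1,

$$
\dot V=\langle\dot z,x\rangle\le\alpha\langle S(y)-S(x),x-y\rangle\le-\alpha\sigma\|x-y\|^2. \tag{5}
$$

*Step 2: $x$ and $\dot z$ are bounded.* Let $M=V(0)+\max\{h(u):u\in\mathcal X,\ \|u\|\le1\}$. Whenever $\|x\|\ge1$, the unit vector $e=x/\|x\|$ lies in $\mathcal X$. Then (1) gives $\langle z,e\rangle\le V+h(e)\le M$ and

$$
h^*\big((M+1)e\big)\ge(M+1)\|x\|-h(x)=\big(M+1-\langle z,e\rangle\big)\|x\|+V\ge\|x\|. \tag{6}
$$

The continuous function $h^*$ is bounded on spheres, so $x$ is bounded. So is $y$, since C1 and (4) give $\sigma\|y\|^2\le\langle S(y),y\rangle\le\langle S(x),y\rangle$. By (2), so is $\dot z$.

*Step 3: Every limit point $p$ of $x(t)$ is a solution.* Choose $t_k\to\infty$ with $x(t_k)\to p$ and $V(t_k)-\inf V\le1/k^2$. The mean value theorem gives $s_k\in(t_k,t_k+1/k)$ with $-\dot V(s_k)\le1/k$. By (5) and Step 2, $x(s_k)$ and $y(s_k)$ have a common limit $q$ along a subsequence. Passing to the limit in (3) shows that $q\in\operatorname{SOL}(\mathcal X,\Phi)$.

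Let $m_k$ be the midpoint of $x(t_k)$ and $x(s_k)$. By (1), $h(x(t))-h(m_k)\le\langle z(t),x(t)-m_k\rangle$ for all $t$. Adding the cases $t=t_k$ and $t=s_k$ yields

$$
h(x(t_k))+h(x(s_k))-2h(m_k)\le\tfrac12\big\langle z(t_k)-z(s_k),\,x(t_k)-x(s_k)\big\rangle. \tag{7}
$$

The right-hand side is $O(1/k)$ by Step 2. Thus $h(p)+h(q)\le2h\big(\tfrac{p+q}{2}\big)$, and strict convexity forces $p=q$. Since $x(t)$ is bounded and all its limit points are solutions, its distance to the solution set tends to zero. ∎

**Remark 1** (Other regularity hypotheses). Assumption 1 serves only to bound $\dot z$ and to show that $q$ is a solution. Both also follow if, instead, $T$ is continuous and $\alpha(S\circ T-S)-\beta\Phi$ is bounded on bounded sets, since then $T(q)=q$. Uniqueness of the solution of (3) is never used, so $T$ may be any selection. The proof also covers locally absolutely continuous $z$ satisfying (2) almost everywhere: choose $s_k$ where (5) holds and $-\dot V$ is at most its average over $[t_k,t_k+1/k]$.

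### C. Comparison with the original proof

*1) The Lyapunov function:* Ref. [2] differentiates the Bregman divergence

$$
D_h(\bar x,x)=h(\bar x)-h(x)-\langle\nabla h(x),\bar x-x\rangle
$$

and substitutes $\nabla^2h(x)\dot x=\dot z$. It reaches the right-hand side of (5) after a chain of six relations involving a normal vector. Lines (4) and (5) replace that chain. They also remain valid when the substitution does not.

**Example 1** (The Bregman divergence can increase). Let $\mathcal X=\mathbb R\times(-\infty,1]$ and $h=\frac12\|\cdot\|^2$, so that $\nabla h^*$ is the projection onto $\mathcal X$. Take $\alpha=1$, $\beta=0$, $S=I$, and $\Phi(u)=F(u)=(-u_2,u_1)$. All hypotheses hold, and the origin is the only VS point.

Start from $z(0)=(0,2)$. While $z_1\in[0,1]$ and $z_2\ge1$, we have

$$
x=(z_1,1),\qquad T(x)=\tfrac12(1+z_1,\,1-z_1),\qquad \dot z=\tfrac12(1-z_1,\,-1-z_1).
$$

Hence $z_1=1-e^{-t/2}$ and $\dot z_2\ge-1$, so these formulas hold for $t\in[0,1]$. On this interval, $D_h(0,x)=\frac12(1+z_1^2)$ strictly increases. In contrast, $\dot V=-\frac12(1+z_1^2)$, which is (5) with equality.

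*2) The passage to the limit:* Ref. [2] makes this passage in one sentence, by appeal to Barbalat's lemma. To justify that appeal, one has to show that $x(t)$ is bounded and uniformly continuous. For merely strictly convex $h$, this already calls for estimates such as (6) and (7), because $\nabla h^*$ need not be Lipschitz and $z(t)$ need not be bounded.

That route then has four further steps: prove that $T$ is continuous, apply the lemma, pass from a vanishing residual to the fixed-point set of $T$, and identify the fixed points. Step 3 replaces these with one use of the mean value theorem and one limit in (3). It needs the residual $\|T(x)-x\|$ to be small only at the times $s_k$.

*3) The role of continuity:* No proof can rest on C1–C4 alone.

**Example 2** (Assumption 1 cannot be deleted). Let $\mathcal X=[0,2]$, $h(u)=u^2/2$, $S=F=I$, $\alpha=1$, $\beta=0$, and

$$
\Phi(u)=\begin{cases}u,&0\le u\le\frac12,\\ 2,&\frac12<u\le1,\\ u-1,&1<u\le2.\end{cases}
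$$

The origin is VS, and $\operatorname{SOL}(\mathcal X,\Phi)=\operatorname{SOL}(\mathcal X,F)=\{0\}$. The unique solution of (3) is $T(x)=x/2$ for $x\le1$ and $T(x)=(x+1)/2$ for $x>1$. Thus C1–C4 hold. Yet $z(t)=x(t)=1+e^{-t/2}$ is a trajectory, and its limit $1$ is not a solution.

## IV. Geometric Ensembles

Let $h^1,\dots,h^N$ each be as in Section II-A. The ensemble of [2] is

$$
\dot z^i=\alpha\big(S(T(x))-S(x)\big)-\beta\Phi(x),\qquad x^i=\nabla(h^i)^*(z^i),\qquad x=\frac1N\sum_{i=1}^Nx^i, \tag{8}
$$

with arbitrary initial states $z^i(0)$. In [2, Theorem 2], it is reduced to a single TMD by infimal convolution. For convergence alone, this reduction is unnecessary.

**Corollary 1.** *Under the hypotheses of Theorem 1, the average $x(t)$ in (8) satisfies $\operatorname{dist}(x(t),\operatorname{SOL}(\mathcal X,\Phi))\to0$.*

*Proof.* Normalize as before, with $h^i(0)=0$ for each $i$, and set $V=\frac1N\sum_i(h^i)^*(z^i)$. The velocities $\dot z^i$ coincide, so $\dot V=\langle\dot z^1,x\rangle$ and (5) holds. Each $(h^i)^*(z^i)$ then stays in $[0,NV(0)]$. Step 2, with $NV(0)$ in place of $V(0)$, bounds each $x^i$, and hence $x$, $T(x)$, and $\dot z^i$.

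In Step 3, refine the subsequence so that $x^i(t_k)\to p^i$ and $x^i(s_k)\to q^i$ for every $i$. Inequality (7) for $h^i$ gives $p^i=q^i$. Averaging over $i$ gives $p=q\in\operatorname{SOL}(\mathcal X,\Phi)$. ∎

## V. Conclusions

We derived the convergence theorem for TMD from the Fenchel–Young inequality and the mean value theorem, with $h^*$ as the Lyapunov function. The argument needs no smoothness or strong convexity of $h$, remains valid when constraints are active, and carries over directly to geometric ensembles. We did not revisit the corollaries of [2] that strengthen or relax C2, including convergence to a single point. Whether they admit equally direct proofs in this generality is a natural next question.
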